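# Convergence without Remainders: A Half-Circle Proof for the Hessian Informed Zeroth-Order Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order optimizers fine-tune large models from loss values alone, and HiZOO (Zhao et al., 2025) adapts them to curvature through a diagonal pre-conditioner. However, its convergence proof expands a difference quotient and must carry the remainder through every later estimate. In this work, we give a simpler proof with no such remainder. Joining the two query points by a Gaussian half-circle writes the estimator exactly as an average of directional derivatives, each taken in a direction independent of its base point. One application of Jensen's inequality then leaves a routine first-order calculation. We also show that **the theorem is false as printed**: a factor $\beta_u$ is missing from its noise terms, and $T^{-3/2}$ must be $T^{-1/2}$. We prove it with these two necessary corrections, keeping the step size and all numerical constants. The $\mathcal O(\mu^2)$ term is explicit, and the minibatch losses need not have Lipschitz gradients.

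## 1 Introduction

Backpropagation accounts for much of the memory needed to fine-tune a language model. MeZO (Malladi et al., 2023) avoids it by comparing the loss at two randomly perturbed points. HiZOO (Zhao et al., 2025) draws the perturbation from $\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ estimates the inverse of the diagonal Hessian. Its main theorem (Theorem 3.2 there) gives a one-step descent inequality and a rate of convergence to stationarity for non-convex losses.

The original proof replaces the difference quotient by a derivative at the current point plus a Taylor remainder. A lemma tracks this remainder through the mean and the second moment of the estimator, with the help of a formula of Magnus (1978) for products of quadratic forms. However, the remainder belongs to the *minibatch* loss, while smoothness is assumed only for the *population* loss. Completing that argument in the usual way takes an additional hypothesis and Gaussian moments of order six.

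We instead integrate the gradient along a path between the query points. On the straight segment, position and direction depend on each other. On a Gaussian half-circle they are independent, so the gradient can be treated as a constant while the direction is averaged out. Our contributions are as follows:

1. We prove the convergence theorem from one exact identity. Section 3.2 and Appendix A form the whole proof. The only Gaussian facts needed are orthogonal invariance and the scalar moments $\mathbb Eu^2=1$ and $\mathbb Eu^4=3$.
2. We need smoothness of the population loss only, and we obtain an explicit $\mathcal O(\mu^2)$ term that is linear in $\operatorname{tr}\Sigma_t$.
3. We show on a one-dimensional quadratic that both printed inequalities fail, and that the corrected noise terms are attained there up to absolute constants.

## 2 Related Works

**Zeroth-order optimizers with Hessian.** Ye et al. (2018) sample Gaussian directions whose covariance is an approximate inverse Hessian. HiZOO brings a diagonal version to language models, and Li et al. (2025) develop a federated one.

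**Analysis by smoothing.** Nesterov and Spokoiny (2017) and Ghadimi and Lan (2013) introduce a smoothed objective, compare it with the original, and bound the second moment by Taylor expansion. In the stochastic case this uses smoothness of each sample loss, as does the recent analysis of Dbouk et al. (2026). Our final telescoping step is that of Ghadimi and Lan, and our formula for the mean is equivalent to the classical smoothing identity.

**Analysis by concentration.** The closest work in spirit controls the central difference without expanding it. Shamir (2017) uses concentration on the sphere, and Akhavan et al. (2024) use the spherical Poincaré inequality. Akiyama (2026) combines the Gaussian Poincaré inequality with a Bochner identity under a trace-norm condition on the Hessian. Our interpolation is the device of Maurey and Pisier (Pisier, 1986), who prove Gaussian concentration by joining two independent Gaussians with a quarter-circle and applying Jensen's inequality. What we add is the observation that the arc, continued to a half-circle, represents the two-point estimator itself. Both moments can then be read off without any functional inequality. We have not seen this use elsewhere.

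## 3 Methods

We first recall the HiZOO step, then derive the identity, and finally state the theorem and test it on examples.

### 3.1 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be the population loss and $F(\cdot\,;\mathcal B)$ the loss on a minibatch $\mathcal B$. Write $\langle a,z\rangle_\Sigma=a^\top\Sigma z$ and $\|z\|_\Sigma^2=\langle z,z\rangle_\Sigma$.

**Definition 3.1 (HiZOO step).** For $\mu>0$ and an integer $b\ge1$, let $\theta_{t+1}=\theta_t-\eta_tg_\mu(\theta_t)$, where

$$
g_\mu(\theta_t)=\frac1b\sum_{i=1}^b\frac{F(\theta_t+\mu v_i;\mathcal B_t)-F(\theta_t-\mu v_i;\mathcal B_t)}{2\mu}\,v_i,\qquad v_i=\Sigma_t^{1/2}u_i. \tag{1}
$$

The point $\theta_1$ is fixed, and the diagonal matrix $\Sigma_t$ may depend on the past in any way. The batch $\mathcal B_t$ and the vectors $u_i\sim\mathcal N(0,I_d)$ are drawn independently of each other and of the past. We write $\mathbb E_t$ for expectation given the past.

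We work under Assumptions A.1–A.3: $f$ is $L$-smooth, the stochastic gradient has variance at most $\sigma^2$, and the diagonal entries of $\Sigma_t$ lie in $[\beta_\ell,\beta_u]$.

### 3.2 Half-Circle Representation of the Estimator

Condition on the past, drop the index $t$, and put $\tau=\operatorname{tr}\Sigma$. Take $v,w\sim\mathcal N(0,\Sigma)$, an angle $\varphi$ uniform on $[0,\pi]$, and a batch $\mathcal B$, all independent. Define

$$
x=v\cos\varphi+w\sin\varphi,\qquad y=v\sin\varphi-w\cos\varphi,\qquad h=\nabla F(\theta+\mu x;\mathcal B).
$$

As $\varphi$ runs from $0$ to $\pi$, the point $x$ travels from $v$ to $-v$ with velocity $-y$. Also $v=x\cos\varphi+y\sin\varphi$. The fundamental theorem of calculus therefore gives

$$
\frac{F(\theta+\mu v;\mathcal B)-F(\theta-\mu v;\mathcal B)}{2\mu}\,v=\frac1\pi\int_0^\pi Z\,d\varphi,\qquad Z=\frac\pi2\langle h,y\rangle\,(x\cos\varphi+y\sin\varphi). \tag{2}
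$$

For each fixed $\varphi$, the pair $(x,y)$ is obtained from $(v,w)$ by an orthogonal $2\times2$ matrix, so it has the same law. Hence **$x,y,\varphi,\mathcal B$ are independent**, with $x,y\sim\mathcal N(0,\Sigma)$, and $h$ depends on $(x,\mathcal B)$ only.

The matrix $\mathbb E[\|y\|^2yy^\top]$ is diagonal by sign symmetry. Its $j$-th entry is $3\Sigma_{jj}^2+\Sigma_{jj}(\tau-\Sigma_{jj})$, so

$$
\mathbb E\big[\|y\|^2yy^\top\big]\preceq(\tau+2\beta_u)\Sigma. \tag{3}
$$

Now fix $(x,\mathcal B)$ and average over $\varphi$ and then $y$. We have $\mathbb E\sin\varphi=2/\pi$, $\mathbb E\cos\varphi=\mathbb E[\sin\varphi\cos\varphi]=0$ and $\mathbb E\sin^2\varphi=\mathbb E\cos^2\varphi=1/2$. Thus

$$
\mathbb E[Z\mid x,\mathcal B]=\Sigma h,\qquad
\mathbb E\big[\|Z\|^2\mid x,\mathcal B\big]=\frac{\pi^2}8\,\mathbb E_y\big[\langle h,y\rangle^2(\|x\|^2+\|y\|^2)\big]\le2W\|h\|_\Sigma^2, \tag{4}
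$$

where $W=\|x\|^2+\tau+2\beta_u$, and the last step uses (3) and $\pi\le4$.

### 3.3 Convergence Analysis

**Theorem 3.2.** *Let Assumptions A.1–A.3 hold, and put $\tau_t=\operatorname{tr}\Sigma_t$. If $0<\eta_t\le\frac1{8L(\tau_t+\beta_u)}$, then*

$$
\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-\frac{\eta_t}4\|\nabla f(\theta_t)\|_{\Sigma_t}^2+2\eta_t^2L(\tau_t+\beta_u)\beta_u\sigma^2+2\eta_t\beta_uL^2\tau_t\,\mu^2. \tag{5}
$$

*Furthermore, let $\theta_*$ minimize $f$, let $\bar\tau$ be a constant with $\max_{t\le T}\tau_t\le\bar\tau$, and use the step size $\eta=\frac1{8\sqrt TL(\bar\tau+\beta_u)}$. If $\theta_{\rm out}$ is drawn uniformly from $\theta_1,\dots,\theta_T$, then*

$$
\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le\frac{32L(\bar\tau+\beta_u)\big(f(\theta_1)-f(\theta_*)\big)}{\sqrt T\,\beta_\ell}+\frac{\beta_u\sigma^2}{\sqrt T\,\beta_\ell}+\frac{8\beta_uL^2\bar\tau}{\beta_\ell}\,\mu^2. \tag{6}
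$$

*Proof.* See Appendix A. ∎

The restriction on $\eta_t$ is the one used in the original proof. Taking $\bar\tau=\max_t\tau_t$ gives the original step size. If that maximum is random, a step size chosen in advance has to use a bound on it, and $d\beta_u$ is always available.

Apart from making the $\mathcal O(\mu^2)$ terms explicit, (5) and (6) differ from the printed inequalities in two places.

- **The factor $\beta_u$.** The printed noise terms have $\sigma^2$ in place of $\beta_u\sigma^2$. The factor appears in Lemma B.4 of Zhao et al. and is lost when that lemma is applied.
- **The power of $T$.** The printed noise term in (6) is $\sigma^2/(T^{3/2}\beta_\ell)$. It arises from counting the noise once, rather than $T$ times, in the sum over steps.

Our theorem implies the printed one-step inequality when $\beta_u\le1$, and both printed inequalities when $\sigma=0$. In all cases it gives the complexity claimed by Zhao et al.: with $\mu=\mathcal O(\epsilon)$, one reaches $\mathbb E\|\nabla f(\theta_{\rm out})\|^2\le\epsilon^2$ in $\mathcal O(\epsilon^{-4})$ steps.

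### 3.4 Sharpness on Test Functions

Two test functions, worked out in Appendix B, explain the form of the statement. Neither is used in the proof.

Function (a) is a noisy quadratic. It refutes both printed inequalities and shows that each of the two corrections is needed.

Function (b) concerns the meaning of "$L$-smooth". We use the standard meaning, a Lipschitz gradient. Zhao et al. display only the resulting upper quadratic bound, although their Taylor expansion needs two-sided control. Function (b) shows that the upper bound alone cannot give a one-step inequality with a uniform $\mathcal O(\mu^2)$ term.

## 4 Conclusion

A Gaussian central difference is an exact average of directional derivatives whose directions are independent of their base points. This fact reduces the analysis of HiZOO to a first-order calculation, for any number of directions and any bounded positive diagonal pre-conditioner determined by the past. It proves the convergence theorem with its original constants, once the noise terms receive two necessary corrections.

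## A Detailed Convergence Analysis

**Assumption A.1.** The loss $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz. In particular, $f(\theta+z)\le f(\theta)+\langle\nabla f(\theta),z\rangle+\frac L2\|z\|^2$.

**Assumption A.2.** The minibatch losses are differentiable. For every $\theta$, the stochastic gradient $\nabla F(\theta;\mathcal B)$ has mean $\nabla f(\theta)$ and satisfies $\mathbb E\|\nabla F(\theta;\mathcal B)-\nabla f(\theta)\|^2\le\sigma^2$.

**Assumption A.3.** The diagonal entries of every $\Sigma_t$ lie in $[\beta_\ell,\beta_u]$, where $0<\beta_\ell\le\beta_u$.

Identity (2) does not require $\nabla F$ to be continuous. An everywhere differentiable function on an interval is the integral of its derivative whenever that derivative is integrable (Rudin, 1987, Theorem 7.21). Here integrability holds almost surely, because A.1 and A.2 give $\mathbb E|\langle h,y\rangle|<\infty$.

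*Proof of Theorem 3.2.* Condition on the past, keep the notation of Section 3.2, and put $G=\nabla f(\theta)$ and $S=\tau+\beta_u$. By Assumption A.1,

$$
f(\theta-\eta z)-f(\theta)\le Q(z):=-\eta\langle G,z\rangle+\tfrac{L\eta^2}2\|z\|^2.
$$

By (1) and (2), $g_\mu(\theta)$ is an average of $b$ vectors, each distributed as $\mathbb E[Z\mid v,w,\mathcal B]$. Since $Q$ is convex, Jensen's inequality gives $\mathbb EQ(g_\mu(\theta))\le\mathbb EQ(Z)$.

Let $e=\nabla f(\theta+\mu x)-G$. Given $x$, the vector $h$ has mean $G+e$ and variance at most $\beta_u\sigma^2$ in the norm $\|\cdot\|_\Sigma$. Hence (4) yields

$$
\begin{aligned}
\mathbb E[Q(Z)\mid x]&\le-\eta\langle G,G+e\rangle_\Sigma+L\eta^2W\big(\|G+e\|_\Sigma^2+\beta_u\sigma^2\big)\\
&\le-\eta\big(\tfrac34-2L\eta W\big)\|G\|_\Sigma^2+L\eta^2W\beta_u\sigma^2+\eta(1+2L\eta W)\|e\|_\Sigma^2,
\end{aligned}
$$

where the second line uses $|\langle G,e\rangle_\Sigma|\le\frac14\|G\|_\Sigma^2+\|e\|_\Sigma^2$ and $\|G+e\|_\Sigma^2\le2\|G\|_\Sigma^2+2\|e\|_\Sigma^2$.

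It remains to average over $x$. Smoothness gives $\|e\|_\Sigma^2\le\beta_uL^2\mu^2\|x\|^2$. We have $\mathbb E\|x\|^2=\tau$ and $\mathbb EW=2S$, and the trace of (3) gives $\mathbb E[W\|x\|^2]\le2\tau(\tau+2\beta_u)\le4\tau S$. Therefore

$$
\mathbb EQ(Z)\le-\eta\big(\tfrac34-4L\eta S\big)\|G\|_\Sigma^2+2L\eta^2S\beta_u\sigma^2+\eta(1+8L\eta S)\beta_uL^2\tau\mu^2.
$$

Since $8L\eta S\le1$, this proves (5).

The step size in the second part satisfies this restriction at every $t\le T$. Take total expectations in (5), which are finite by induction because $f\ge f(\theta_*)$. Summing over $t$ and using $\|\cdot\|_{\Sigma_t}^2\ge\beta_\ell\|\cdot\|^2$, we obtain

$$
\frac{\eta\beta_\ell}4\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le f(\theta_1)-f(\theta_*)+2T\eta^2L(\bar\tau+\beta_u)\beta_u\sigma^2+2T\eta\beta_uL^2\bar\tau\mu^2.
$$

Dividing by $T\eta\beta_\ell/4$ and substituting the value of $\eta$ gives (6). ∎

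## B Details of the Test Functions

In both examples $d=b=L=1$.

**Function (a).** Let $F(\theta;\xi)=\frac12\theta^2+\xi\theta$, where $\xi=\pm\sigma$ with equal probability and $\sigma>0$. Take $\Sigma_t=\beta_\ell=\beta_u=\beta$ and $\theta_1=\theta_*=0$. All three assumptions hold, with $f(\theta)=\frac12\theta^2$.

The estimator is $g_\mu(\theta)=\beta u^2(\theta+\xi)$. It does not depend on $\mu$, so any $\mathcal O(\mu^2)$ term can be removed by letting $\mu\to0$. With $\gamma=\eta\beta$ and $m_t=\mathbb E\theta_t^2$,

$$
m_1=0,\qquad m_{t+1}=(1-2\gamma+3\gamma^2)m_t+3\gamma^2\sigma^2. \tag{7}
$$

*One step.* By (7), $\mathbb Ef(\theta_2)=\frac32\eta^2\beta^2\sigma^2$. The printed bound is $4\eta^2\beta\sigma^2$, which fails for every $\eta>0$ once $\beta>8/3$. The noise term in (5) is $4\eta^2\beta^2\sigma^2$, within a factor $8/3$ of the true value.

*$T$ steps.* The prescribed step size gives $\gamma=1/(16\sqrt T)$. Since $0\le1-2\gamma+3\gamma^2\le1-\gamma$, induction in (7) gives $m_t\le3\gamma\sigma^2$. Equation (7) also gives $2\gamma m_t\ge3\gamma^2\sigma^2-(m_{t+1}-m_t)$. Summing over $t$, we find for $T\ge1024$ that

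$$
\mathbb E|f'(\theta_{\rm out})|^2=\frac1T\sum_{t=1}^Tm_t\ge\frac{3\sigma^2}2\Big(\gamma-\frac1T\Big)\ge\frac{3\sigma^2}{64\sqrt T}.
$$

The printed bound is $\sigma^2/(\beta T^{3/2})$, which fails already at $\beta=1$. Correcting only the exponent gives $\sigma^2/(\beta\sqrt T)$, which fails for $\beta\ge22$. The noise term in (6) is $\sigma^2/\sqrt T$, within a factor $64/3$ of the true value.

**Function (b).** Let $F=f$ and $\Sigma_t=1$, where $f(\theta)=-|\theta|^{3/2}-K\theta_+^{3/2}$, $\theta_+=\max(\theta,0)$ and $K>0$. This function is concave and continuously differentiable, so it satisfies the upper quadratic bound. The one-step inequality does not involve a minimizer.

At $\theta=-1$ and $\mu=1$ we have $f'(-1)=3/2$, while the estimator $g$ has mean

$$
\mathbb Eg=-\mathbb E\big[u|u-1|^{3/2}\big]-K\,\mathbb E\big[u(u-1)_+^{3/2}\big].
$$

Fix $K$ large enough that this is negative. Then $\eta\mapsto\mathbb Ef(-1-\eta g)$ has positive derivative at $0$, so some step size $\eta_0>0$ raises the expected loss by an amount $c>0$.

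By homogeneity, a step from $\theta=-\mu$ with perturbation scale $\mu$ and step size $\eta_0\sqrt\mu$ raises the expected loss by $c\mu^{3/2}$. This step size is admissible for small $\mu$, and $\sigma=0$. Hence the upper quadratic bound alone gives no one-step inequality whose $\mathcal O(\mu^2)$ term is uniform in $\theta$ and $\eta$.
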